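\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,a4wide,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}

\title{Tight Approximability of Recoverable Robust Single Machine Scheduling with Precedence Constraints Under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recoverable robust single machine scheduling with precedence constraints. A schedule is chosen for known first-stage processing times. Once the uncertain second-stage times are revealed it may be revised, provided that at least $\Delta$ jobs keep their positions.

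For the total weighted completion time we give a 3-approximation under interval uncertainty and a $\kappa$-approximation under polyhedral uncertainty, where $\kappa$ is an explicitly defined constant with $2+\sqrt2\le\kappa\le2\sqrt3$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, both ratios are best possible, the second already for continuous budgeted uncertainty. For the maximum weighted tardiness under interval uncertainty, the best possible ratio is 2 unless $\mathrm P=\mathrm{NP}$. Our algorithms never revise their schedule. The lower bounds apply to all polynomial-time algorithms that compute both stages, even if they may move any constant multiple of the permitted number of jobs.
\end{abstract}

\section{Introduction}

In recoverable robust optimisation \citep{liebchen2009}, a solution may be repaired to a limited extent after the data become known. \citet{bold2021} applied this model to $1||\sum C_j$ with interval processing times, and showed that using the same schedule in both stages is a 2-approximation. They proposed other objectives and other uncertainty sets as subjects for further work. Their result also raises a basic question: can an efficient algorithm obtain a better guarantee by making use of the recovery? We answer this question for precedence-constrained scheduling, under standard complexity assumptions.

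The nominal problem $1|prec|\sum w_jC_j$ has jobs $N=\{1,\dots,n\}$, weights $w_j\ge0$, processing times $p_j\ge0$ and a partial order $\prec$. A schedule $\sigma$ is a linear extension of $\prec$. The \emph{tail weight} $W_j(\sigma)$ is the total weight of $j$ and the jobs after it, so that the cost of $\sigma$ is
\[
c(\sigma,\bm p)=\sum_{j\in N}w_jC_j(\sigma,\bm p)=\sum_{j\in N}p_jW_j(\sigma).
\]
Let $\dist(\sigma,\tau)$ be the number of jobs whose positions in $\sigma$ and $\tau$ differ, and let $k=n-\Delta$. For a set $\cU\subseteq\mathbb R^n_+$ of second-stage processing times, the recoverable problem is
\begin{equation}
\OPT=\min_\sigma\Big(c(\sigma,\bm p)+\max_{\bm q\in\cU}\ \min_{\tau:\,\dist(\sigma,\tau)\le k}c(\tau,\bm q)\Big).\tag{RecPrec}\label{rec}
\end{equation}
Under \emph{polyhedral} uncertainty, $\cU$ is a non-empty rational polytope given by linear inequalities. A special case is \emph{continuous budgeted} uncertainty, where $q_j=\hat q_j+\xi_j\bar q_j$ with $\bm\xi\in[0,1]^n$ and $\sum_j\xi_j\le\Gamma$. Under \emph{interval} uncertainty, $\cU$ is a box and can be replaced by its largest element $\bm q$. With a box, unit weights and no precedence constraints, \eqref{rec} is the problem of \citet{bold2021}.

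A $\rho$-approximation algorithm computes $\sigma$ and, when given any rational $\bm q\in\cU$, a schedule $\tau$ with $\dist(\sigma,\tau)\le k$ and $c(\sigma,\bm p)+c(\tau,\bm q)\le\rho\,\OPT$. Both steps must take polynomial time. We call the algorithm \emph{$\alpha$-relaxed} if it only has to satisfy $\dist(\sigma,\tau)\le\alpha k$, while $\OPT$ still refers to $k$.

Several other problems have been studied with this type of recovery and interval costs. The spanning tree problem remains polynomially solvable \citep{hradovich2017}, the assignment problem is W[1]-hard \citep{fischer2020}, and the metric travelling salesman problem has a 4-approximation \citep{goerigk2021}. \citet{bold2020} consider $1||\sum C_j$ under polyhedral uncertainty, with recovery by disjoint swaps. We are not aware of earlier approximation results for \eqref{rec} with precedence constraints.

The nominal problem has 2-approximations based on linear programming \citep{hall1997} and on the decomposition of \citet{sidney1975}, see \citet{chekuri1999} and \citet{margot2003}. This ratio is optimal under a variant of the Unique Games Conjecture \citep{bansal2009}. It is also achieved for the single-stage min-max problem when only the processing times or only the weights are uncertain \citep{mastrolilli2013,kasperski2019}. Table~\ref{tab} shows that the recoverable model behaves differently. Under the Small-Set Expansion Hypothesis (SSEH), its best ratio is larger than 2 and depends on the type of uncertainty set.

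\begin{table}[h]
\centering
\begin{tabular}{l l|c l}
objective & uncertainty & ratio & optimal assuming\\\hline
$\sum w_jC_j$ & interval & $3$ & SSEH, $\mathrm P\ne\mathrm{NP}$\\
$\sum w_jC_j$ & continuous budgeted, polyhedral & $\kappa\in[2+\sqrt2,\,2\sqrt3]$ & SSEH, $\mathrm P\ne\mathrm{NP}$\\
$\max w_jT_j$ & interval & $2$ & $\mathrm P\ne\mathrm{NP}$
\end{tabular}
\caption{Results for general weights and precedence constraints. Each ratio is attained with $\tau=\sigma$. Each lower bound holds for $\alpha$-relaxed algorithms, for every constant $\alpha$.}\label{tab}
\end{table}

Section~\ref{sec:prop} derives a lower bound on $\OPT$ and two ways of merging schedules. Section~\ref{sec:three} gives the 3-approximation, and Section~\ref{sec:kappa} defines $\kappa$ and treats polyhedral uncertainty. Section~\ref{sec:hard} proves the matching hardness results. These rest on instances in which a hidden structure must be found both to schedule either stage well and to carry out any useful recovery. Section~\ref{sec:concl} lists open questions.

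\section{Problem properties}\label{sec:prop}

We first observe that the factor 2 of \citet{bold2021} holds for a wide class of objectives.

\begin{lemma}\label{lem:two}
Let the cost of a schedule be $\sum_jf_j(C_j)$ or $\max_jf_j(C_j)$, with non-negative and non-decreasing functions $f_j$. Given $\bm p$, $\bm q$ and schedules $\sigma,\tau$, one can find in polynomial time a schedule whose costs under $\bm p$ and under $\bm q$ are both at most $c(\sigma,\bm p)+c(\tau,\bm q)$.
\end{lemma}

\begin{proof}
Sort the jobs by non-decreasing $D_j=\max\{C_j(\sigma,\bm p),C_j(\tau,\bm q)\}$, breaking ties as in $\sigma$. This order respects $\prec$. The jobs up to and including $j$ are finished by time $D_j$ in $\sigma$ under $\bm p$, and in $\tau$ under $\bm q$. Hence the new schedule completes $j$ by time $D_j$ in both cases. Finally, $f_j(D_j)\le f_j(C_j(\sigma,\bm p))+f_j(C_j(\tau,\bm q))$.
\end{proof}

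Combined with a nominal 2-approximation, this gives ratio 4 for \eqref{rec} under interval uncertainty. To do better we need an explicit lower bound.

Call a set of jobs \emph{final} if it is closed under taking successors, and write $w(S)=\sum_{j\in S}w_j$. Jobs in final sets of weight zero can be appended to any schedule of the other jobs at no cost, and deleting them from a schedule never increases its cost. In Sections~\ref{sec:prop} to~\ref{sec:kappa} we therefore assume that all non-empty final sets have positive weight. Following \citet{queyranne1993}, with weights in the role of processing times, let
\[
\cP=\Big\{\bm M\in\mathbb R^n_+:\ M_i\ge M_j\text{ for }i\prec j,\quad\sum_{j\in S}w_jM_j\ge\tfrac12w(S)^2\text{ for all final }S\Big\}.
\]
The tail weights of every schedule lie in $\cP$. Taking for $S$ a job and its successors shows that all vectors in $\cP$ are strictly positive. Moreover,
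\[
\tfrac12w(S)^2-\sum_{j\in S}w_jM_j=\max_t\Big(\sum_{j\in S}w_j(t-M_j)-\tfrac12t^2\Big),
\]
so a most violated set has the form $\{j:M_j\le t\}$. We can thus separate over $\cP$ in polynomial time.

The \emph{Sidney decomposition} for $\bm p$, read from the end of the schedule, is defined as follows. Let $S_1$ be an inclusion-maximal final set of largest density $e_1=p(S_1)/w(S_1)$. Delete it and repeat, obtaining blocks $S_1,\dots,S_r$ with densities $e_1\ge\dots\ge e_r$. By maximality, non-empty final sets have positive weight at every step. The blocks can be found in polynomial time by minimum cut computations \citep{lawler1978}. With $x_i=w(S_1\cup\dots\cup S_i)$, put
\[
L(\bm p)=\sum_{i=1}^rp(S_i)\,\frac{x_{i-1}+x_i}{2}.
\]
The next lemma is a form of the bound of \citet{chekuri1999} and \citet{margot2003}.

\begin{lemma}\label{lem:sidney}
For all $\bm M\in\cP$ we have $\bm p^\top\bm M\ge L(\bm p)$. In particular, $c(\sigma,\bm p)\ge L(\bm p)$ for every schedule $\sigma$.
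\end{lemma}

\begin{proof}
The set $\{j\in S_i:M_j\le t\}$ is final once $S_1,\dots,S_{i-1}$ are deleted, so its density is at most $e_i$. Its complement $T$ in $S_i$ therefore satisfies $p(T)\ge e_iw(T)$. Integrating over $t\ge0$ gives $\sum_{j\in S_i}p_jM_j\ge e_i\sum_{j\in S_i}w_jM_j$. With $e_{r+1}=0$, it follows that
\[
\bm p^\top\bm M\ge\sum_i(e_i-e_{i+1})\sum_{j\in S_1\cup\dots\cup S_i}w_jM_j\ge\sum_i(e_i-e_{i+1})\frac{x_i^2}{2}=L(\bm p).\qedhere
\]
\end{proof}

Consider two lists of weighted items $A_1,\dots,A_r$ and $B_1,\dots,B_s$. An \emph{interleaving} is a sequence of all $r+s$ items that contains $A_r,\dots,A_1$ and $B_s,\dots,B_1$ as subsequences. We write $W(X)$ for the total weight of item $X$ and the items after it.

\begin{lemma}\label{lem:merge}
Suppose that each list is a partition of $N$, and that all sets $A_1\cup\dots\cup A_i$ and $B_1\cup\dots\cup B_j$ are final. Any interleaving can be turned in polynomial time into a schedule $\sigma$ with $W_j(\sigma)\le W(X)$ for every item $X$ and every job $j\in X$.
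\end{lemma}

\begin{proof}
Replace each item by its jobs in a feasible order, and keep only the later of the two occurrences of each job. If $i\prec j$, each occurrence of $i$ precedes the occurrence of $j$ from the same list, so the result is a schedule. If $j\in X$, then $j$ and all jobs after it in $\sigma$ belong to $X$ or to later items.
\end{proof}

\section{A 3-approximation algorithm}\label{sec:three}

Algorithm~\ref{alg:three} decomposes the two stages separately and merges the blocks by density.

\begin{algorithm}[h]
\caption{Interval uncertainty}\label{alg:three}
\begin{algorithmic}[1]
\State Compute the Sidney decompositions $A_1,\dots,A_r$ for $\bm p$ and $B_1,\dots,B_s$ for $\bm q$
\State Interleave the blocks in order of non-decreasing density
\State \Return the schedule of Lemma~\ref{lem:merge}, for both stages
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
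Algorithm~\ref{alg:three} is a 3-approximation for \eqref{rec} under interval uncertainty.
\end{theorem}

\begin{proof}
Let $a=L(\bm p)$ and $b=L(\bm q)$, so that $a+b\le\OPT$ by Lemma~\ref{lem:sidney}. Let $A_i$ have weight $u_i$ and density $e_i$, and let $B_j$ have weight $v_j$ and density $e'_j$. Put $x_i=u_1+\dots+u_i$ and $y_j=v_1+\dots+v_j$. By Lemma~\ref{lem:merge}, the total cost is at most
\[
\sum_ip(A_i)W(A_i)+\sum_jq(B_j)W(B_j)=\sum_ip(A_i)x_i+\sum_jq(B_j)y_j+\sum_{i,j}u_iv_j\min\{e_i,e'_j\}.
\]
The first two sums on the right are at most $2a$ and $2b$. For the third, define $F(t)=\sum_{i:e_i>t}u_i$ and $G(t)=\sum_{j:e'_j>t}v_j$. Then
\[
\int_0^\infty F^2=\sum_{i,l}u_iu_l\min\{e_i,e_l\}=\sum_ie_iu_i(x_{i-1}+x_i)=2a,
\]
and likewise $\int_0^\infty G^2=2b$. The third sum equals $\int_0^\infty FG\le\frac12\int_0^\infty(F^2+G^2)=a+b$.
\end{proof}

\section{A $\kappa$-approximation algorithm}\label{sec:kappa}

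Under polyhedral uncertainty there is no single worst-case scenario, so we control the tail weight of every job. This leads to the following auxiliary problem.

A \emph{system} consists of items $A_1,\dots,A_r$ and $B_1,\dots,B_s$, and a number $b$. Item $A_i$ has weight $u_i$ and load $P_i$, while $B_j$ has weight $v_j$ and target $M_j$. All numbers are non-negative rationals, and $u_1,v_1>0$. With $x_i=u_1+\dots+u_i$ and $y_j=v_1+\dots+v_j$, we require
\begin{equation}
M_1\le\dots\le M_s,\qquad\sum_{l\le j}v_lM_l\ge\tfrac12y_j^2\quad\text{for all }j.\label{eq:sys}
\end{equation}
These conditions imply $0<y_j\le2M_j$. Let $a=\sum_iP_i(x_{i-1}+x_i)/2$. The \emph{value} of an interleaving is
\[
\sum_iP_iW(A_i)+b\max_j\frac{W(B_j)}{M_j},
\]
and $\mathrm{val}$ denotes the least value of an interleaving. We define
\[
\kappa=\sup\frac{\mathrm{val}}{a+b},
\]
where the supremum is over all systems with $a+b>0$. As an example, take
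\begin{equation}
r=s=1,\qquad u_1=v_1=P_1=1,\qquad M_1=b=\tfrac12.\label{eq:ex}
\end{equation}
Here $a+b=1$ and both interleavings have value 3.

\begin{theorem}\label{thm:kappa}
There is a $\kappa$-approximation for \eqref{rec} under polyhedral uncertainty that uses the same schedule in both stages. Furthermore, $2+\sqrt2\le\kappa\le2\sqrt3$.
\end{theorem}

We prepare the proof with three lemmas. For $z\ge\max_jy_j/M_j$, let $J_z(i)$ be the largest $j$ with $x_i+y_j>zM_j$, or $0$ if there is none. As $J_z(i)$ is non-decreasing in $i$, there is an interleaving $I(z)$ in which the $B$-items after $A_i$ are exactly $B_1,\dots,B_{J_z(i)}$.

\begin{lemma}\label{lem:opt}
In $I(z)$ we have $W(B_j)\le zM_j$ for all $j$. An interleaving of least value can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_i$ be the $A$-items after $B_j$ in $I(z)$. Then $i=0$ or $j>J_z(i)$, and in both cases $W(B_j)=x_i+y_j\le zM_j$.

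Now take any interleaving and let $z=\max_jW(B_j)/M_j$. If $J_z(i)>0$, then $B_{J_z(i)}$ must follow $A_i$ in this interleaving. Hence its value is at least that of $I(z)$. Since $z$ is one of the numbers $(x_i+y_j)/M_j$ with $0\le i\le r$ and $1\le j\le s$, we can try all candidates.
\end{proof}

\begin{lemma}\label{lem:upper}
Every system satisfies $\mathrm{val}\le2\sqrt3\,(a+b)$.
\end{lemma}

\begin{proof}
Let $\Lambda=1+\sqrt3$, draw $U$ uniformly from $[0,\Lambda]$, and put $\lambda=\max\{U,\Lambda-2\}$. We bound the expected value of $I(2+\lambda)$. Since
\[
2+\E\lambda=2+\frac{\Lambda^2+(\Lambda-2)^2}{2\Lambda}=2\sqrt3,
\]
the second term of the value has expectation at most $2\sqrt3\,b$.

Fix $i$ and let $\lambda_l=(x_i+y_l)/M_l-2$. Item $B_j$ follows $A_i$ if and only if $\lambda<\max_{l\ge j}\lambda_l$. Let $J$ be the largest index with $\lambda_J>\Lambda-2$, or $0$ if there is none. For $j>J$, item $B_j$ never follows $A_i$. For $j\le J$ it does so with probability $\mu_j/\Lambda$, where
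\[
\mu_j=\min\Big\{\Lambda,\ \max_{j\le l\le J}\lambda_l\Big\}\in[\Lambda-2,\Lambda].
\]
An index $l$ attaining the inner maximum satisfies $(2+\mu_j)M_l\le x_i+y_l$. Using $y_l\le2M_l$, $y_l\le y_J$ and $M_j\le M_l$, we obtain
\[
\mu_jM_j\le x_i\qquad\text{and}\qquad(2+\mu_j)M_j\le x_i+y_J.
\]
The convex combination with coefficient $(\Lambda-\mu_j)/2$ on the second inequality reads $\Lambda M_j\le x_i+(\Lambda-\mu_j)y_J/2$. Multiply by $v_j$, sum over $j\le J$ and apply \eqref{eq:sys} to get
\[
\tfrac12\Lambda y_J^2\le x_iy_J+\tfrac12\Lambda y_J^2-\tfrac12y_J\sum_{j\le J}v_j\mu_j.
\]
Thus $\sum_{j\le J}v_j\mu_j\le2x_i$, which also holds for $J=0$. Hence $\E W(A_i)\le(1+2/\Lambda)x_i=\sqrt3\,x_i$. The claim follows from $\sum_iP_ix_i\le2a$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\kappa\ge2+\sqrt2$.
\end{lemma}

\begin{proof}
Take $r=s$, $b=1$ and a large integer $T$. With $\theta_i=\sqrt2\,i/s$, set
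\[
v_i=T^i,\qquad u_i=\theta_iT^i,\qquad M_i=\frac{y_{i-1}+y_i}{2},\qquad P_i=\frac{4i}{s^2u_i}.
\]
Then \eqref{eq:sys} holds. By continuity, $\sqrt2$ may be replaced by a close rational number. For fixed $s$ and $T\to\infty$, we have $M_i/v_i\to1/2$ and $a\to1+1/s$.

Given an interleaving, let $g$ be the largest index for which $A_g$ follows $B_g$, or $0$ if there is none. Then $\max_jW(B_j)/M_j\ge2+2\theta_g-o(1)$, where for $g=0$ we use $y_1/M_1=2$. For $i>g$ we have $W(A_i)\ge u_i+v_i$, and $P_iv_i=2\sqrt2/s$. As $\sum_iP_iu_i\ge2$, the value is at least
\[
2+2\sqrt2\,\frac{s-g}{s}+2+2\sqrt2\,\frac gs-o(1)=4+2\sqrt2-o(1).
\]
Hence $\kappa\ge(4+2\sqrt2)/(2+1/s)$ for every $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
The bounds on $\kappa$ are Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For the algorithm, compute a vector $\bm M$ attaining
\[
b=\min_{\bm M\in\cP}\max_{\bm q\in\cU}\bm q^\top\bm M=\max_{\bm q\in\cU}\min_{\bm M\in\cP}\bm q^\top\bm M\le\max_{\bm q\in\cU}\min_\tau c(\tau,\bm q).
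\]
This takes polynomial time by the ellipsoid method, and the second equality is the minimax theorem. Let $B_1,\dots,B_n$ be the single jobs in order of non-decreasing $M_j$, with successors listed first in case of ties. Let $A_1,\dots,A_r$ be the Sidney decomposition for $\bm p$, with $P_i=p(A_i)$. These data form a system with $a=L(\bm p)$, so $a+b\le\OPT$.

Find an interleaving of least value and apply Lemma~\ref{lem:merge}. For every $\bm q\in\cU$, the resulting schedule satisfies
\[
c(\sigma,\bm p)+c(\sigma,\bm q)\le\sum_iP_iW(A_i)+\bm q^\top\bm M\,\max_j\frac{W(B_j)}{M_j}\le\mathrm{val}\le\kappa(a+b).
\]
If $a+b=0$, then $b$ and all loads vanish, so the last step holds in this case too.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

Our reductions use one property of the intersection constraint. If a job keeps its position, then equally many jobs must pass it in each direction. Moving expensive jobs past it therefore requires a supply of cheap jobs that can move the other way, and we make this supply hard to find. Throughout, $\alpha\ge1$ is an arbitrary fixed integer.

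\subsection{Maximum weighted tardiness}

The idea is simplest when the cost of a schedule in \eqref{rec} is $\max_jw_jT_j$, where $T_j=\max\{0,C_j-d_j\}$ for given due dates $d_j$.

\begin{theorem}\label{thm:tard}
With precedence constraints and interval processing times, the recoverable problem for $\max w_jT_j$ has a 2-approximation. Unless $\mathrm P=\mathrm{NP}$, it has no $\alpha$-relaxed $\rho$-approximation for any constant $\rho<2$.
\end{theorem}

\begin{proof}
For the upper bound, solve both stages optimally \citep{lawler1973} and apply Lemma~\ref{lem:two}.

For the lower bound we ask whether a graph has a clique of size $K\ge2$. As in \citet{lenstra1978}, create a job for each vertex and each edge, with every edge preceded by its endpoints. Let $r=K+\binom K2$ and $k=2r$. Add a chain $\cA$ of $\alpha k+1$ jobs and a chain $\cB$ of $r$ jobs, and let $T>K$ be an integer. Vertex jobs have $q=1$. The first job of $\cA$ has $p=T$ and $q=T-K$, and its last job has due date $T$ and weight $2T$. The first job of $\cB$ has $q=K+1$, and its last job has due date $0$ and weight $1$. All other data are zero.

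If there is a clique, let $F$ be its $r$ jobs and $Z$ the remaining graph jobs. The schedules $\sigma=(\cB,\cA,F,Z)$ and $\tau=(F,\cA,\cB,Z)$ are at distance $k$ and have total cost $T+K+1$.

Suppose there is no clique and that $\sigma,\tau$ have total cost below $2T$. Then $\cA$ finishes on time in $\tau$. Its last job is thus preceded in $\tau$ by no job of $\cB$ and at most $K$ vertex jobs, and hence by fewer than $r$ jobs outside $\cA$. In particular $\tau$ costs more than $T$. So $\sigma$ costs less than $T$, and must place all of $\cB$ before $\cA$. Every job of $\cA$ then has a later position in $\sigma$ than in $\tau$, which gives $\dist(\sigma,\tau)>\alpha k$. Choosing $T$ with $\rho(T+K+1)<2T$ completes the proof.
\end{proof}

\subsection{Total weighted completion time}

Let $G$ be a regular edge-weighted graph on a vertex set $V$. For $S\subseteq V$, let $\Phi(S)$ be the probability that a random walk step from a uniform vertex of $S$ leaves $S$. SSEH \citep{rs2010} states that for every $\eta>0$ there is $\beta\in(0,1/2]$ for which it is NP-hard to distinguish the following cases: some set of size $\beta|V|$ has $\Phi(S)\le\eta$, or every set of this size has $\Phi(S)\ge1-\eta$.

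\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Then \eqref{rec} has no $\alpha$-relaxed $\rho$-approximation for any constant $\rho<3$ under interval uncertainty, and none for any constant $\rho<\kappa$ under continuous budgeted uncertainty.
\end{theorem}

In the spirit of \citet{raghavendra2008}, we turn every system into a hardness result with factor $\mathrm{val}/(a+b)$, so the numerical value of $\kappa$ is not needed. We start from the following problem, whose hardness is proved in Section~\ref{sec:layers}.

\begin{theorem}\label{thm:layers}
Assume SSEH, and fix integers $H,Q\ge2$ and a rational $\delta\in(0,1)$. Consider digraphs with layers $V_1,\dots,V_H$ of equal size $m$, where $\delta m$ is an integer and all arcs lead from a layer to the next. It is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some of the vertices can be coloured with $Q$ colours so that each colour occurs at least $(1-\delta)m/Q$ times in each layer, and all predecessors of a coloured vertex have its colour.
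\item[No:] For each $\ell<H$, any two sets $X\subseteq V_\ell$ and $Y\subseteq V_{\ell+1}$ of size at least $\delta m$ are joined by an arc.
\end{description}
\end{theorem}

Fix a system and a large integer $Q$. Put $h=28s(\alpha+Q)+8$, $H=rh$ and $\delta=1/(HQ)$. Given a layered digraph, we take as jobs a copy $\cA$ of the whole digraph and a disjoint copy $\cB$ of its first $7s$ layers. The arcs generate $\prec$.

Divide $\cA$ into \emph{segments} of $h$ consecutive layers, representing $A_r,\dots,A_1$ in this order. Divide $\cB$ into segments of $7$ layers, representing $B_s,\dots,B_1$. The first layer of a segment consists of its \emph{load jobs}, and the last layer of its \emph{weight jobs}. The non-zero data are
\[
\begin{array}{l|ll}
&\text{each load job}&\text{each weight job}\\\hline
\text{segment }A_i&p=P_i/m&w=u_i/m\\
\text{segment }B_j&\bar q=b/(mM_j)&w=v_j/m
\end{array}
\]
We use the continuous budgeted set with $\hat{\bm q}=\bm0$ and $\Gamma=m$, and set $k=14sm$. Let $\bm q^j\in\cU$ be the scenario with $\xi=1$ exactly on the load jobs of $B_j$.

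\begin{lemma}\label{lem:yes}
In the Yes case, $\OPT\le a+b+O(1/Q)$, where the hidden constant depends only on the system.
\end{lemma}

\begin{proof}
In each layer, every colour occurs at most $2m/Q$ times, and at most $\delta m$ jobs are uncoloured. Let $\cB^\circ$ be the coloured jobs of $\cB$, and $\cA^\circ$ the jobs of $\cA$ with colours $1,\dots,Q-1$. At least $hm/(2Q)\ge|\cB|$ jobs of $\cA$ have colour $Q$. List them by layers and let $F$ be the first $|\cB^\circ|$ of them. Let $Z$ contain all remaining jobs. Each of $\cA^\circ$, $\cB^\circ$ and $F$ is closed under predecessors, and $w(F\cup Z)=O(1/Q)$. We use schedules
\[
\sigma=(\cB^\circ,\cA^\circ,F,Z),\qquad\tau=(F,\cA^\circ,\cB^\circ,Z),
\]
with the same orders of $\cA^\circ$ and $Z$ in both. Then $\dist(\sigma,\tau)\le2|\cB^\circ|\le k$.

To \emph{spread} a group of consecutive segments means to schedule its jobs in $\cA^\circ$ or $\cB^\circ$ one colour at a time, with the colours in uniformly random order and each colour listed by layers. This respects $\prec$. If the group has weight $g$, it contributes at most $g/2+2g/Q$ to the expected tail weight of each of these jobs.

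Order $\cA^\circ$ by spreading each segment in turn. In $\sigma$, every load job of $A_i$ then has expected tail weight at most $(x_{i-1}+x_i)/2+O(1/Q)$. This includes those in $F\cup Z$. We can therefore fix an order with $c(\sigma,\bm p)\le a+O(1/Q)$.

Given $\bm q\in\cU$, let $\theta_j$ be the total second-stage processing time in segment $B_j$. The budget constraint gives $\sum_j\theta_jM_j\le b$, and in particular $\sum_j\theta_j\le b/M_1$. Take the Sidney decomposition of the chain $B_s\prec\dots\prec B_1$ with weights $\bm v$ and processing times $\bm\theta$. Order $\cB^\circ$ in $\tau$ by spreading its blocks in turn. As before, some outcome has $c(\tau,\bm q)\le L(\bm\theta)+O(1/Q)$. By \eqref{eq:sys}, $\bm M$ lies in the polyhedron $\cP$ of this chain. Lemma~\ref{lem:sidney} thus gives $L(\bm\theta)\le\bm\theta^\top\bm M\le b$.
\end{proof}

\begin{lemma}\label{lem:no}
In the No case, for every schedule $\sigma$ there is an index $j$ such that all schedules $\tau$ with $\dist(\sigma,\tau)\le\alpha k$ satisfy $c(\sigma,\bm p)+c(\tau,\bm q^j)\ge(1-2\delta)^2\,\mathrm{val}$.
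\end{lemma}

\begin{proof}
The \emph{rank} of a job in a schedule is its position among the jobs of its own copy, $\cA$ or $\cB$. Call a job of layer $\ell$ \emph{typical} if its rank lies in $[(\ell-2)m,(\ell+1)m]$. We first show that in any schedule, all but at most $2\delta m$ jobs of each layer are typical.

Fix a copy, with $H'$ layers. Let $R_\ell$ be the rank of the $\delta m$-th job of layer $\ell$, and put $R_{H'+1}=H'm$. The first $\delta m$ jobs of layer $\ell+1$ have no predecessor of rank above $R_{\ell+1}$. Hence fewer than $\delta m$ jobs of layer $\ell$ have such a rank, and $R_\ell\le R_{\ell+1}$. The first $R_\ell$ jobs of the copy therefore include at least $(1-\delta)m$ jobs from each layer before $\ell$, and at most $\delta m$ from every other layer. Thus $|R_\ell-(\ell-1)m|\le H\delta m\le m$. All but at most $2\delta m$ jobs of layer $\ell$ have rank in $[R_\ell,R_{\ell+1}]$, and these are typical.

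Next we extract an interleaving from $\sigma$. Let $o_i$ and $o'_j$ be the numbers of layers before segments $A_i$ and $B_j$ in their copies. Let $t_i$ be the position in $\sigma$ of the job of $\cA$ with rank $(o_i+2)m$. Place $B_j$ before $A_i$ if and only if the first $t_i$ positions of $\sigma$ contain at least $(o'_j+5)m$ jobs of $\cB$. Since $t_i$ and $o'_j$ increase from segment to segment, this defines an interleaving. Let $W$ denote its tail weights.

In $\sigma$, the typical load jobs of $A_i$ have positions at most $t_i$. They precede the typical weight jobs of $A_i,\dots,A_1$. The typical weight jobs of $B_j$ have rank at least $(o'_j+5)m$, so they come after position $t_i$ whenever $B_j$ follows $A_i$. Hence
\begin{equation}
c(\sigma,\bm p)\ge(1-2\delta)^2\sum_iP_iW(A_i).\label{eq:first}
\end{equation}

Now let $\dist(\sigma,\tau)\le\alpha k$, and suppose that $A_i$ follows $B_j$. The layers $o_i+4,\dots,o_i+h-4$ of $\cA$ contain at least $(1-4\delta)(h-7)m>\alpha k$ jobs that are typical in both schedules. One of them has the same position $t$ in both. Its two ranks lie in $[(o_i+2)m,(o_i+h-3)m]$ and differ by at most $3m$.

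In particular $t\ge t_i$, so the first $t$ positions of $\sigma$ contain at least $(o'_j+5)m$ jobs of $\cB$. The first $t$ positions of $\tau$ then contain at least $(o'_j+2)m$ jobs of $\cB$. Consequently, in $\tau$ all typical load jobs of $B_j$ come before position $t$, while all typical weight jobs of $A_i$ come after it. These load jobs also precede the typical weight jobs of $B_j,\dots,B_1$. Therefore
\begin{equation}
c(\tau,\bm q^j)\ge(1-2\delta)^2\,b\,W(B_j)/M_j.\label{eq:second}
\end{equation}
Choose $j$ to maximise $W(B_j)/M_j$, and add \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\rho<\kappa$ and fix a system with $\mathrm{val}>\rho(a+b)$. Run an $\alpha$-relaxed $\rho$-approximation algorithm on the instance above. Give it each of $\bm q^1,\dots,\bm q^s$ and record the largest total cost. This cost is at most $\rho(a+b+O(1/Q))$ in the Yes case and at least $(1-2\delta)^2\,\mathrm{val}$ in the No case. For a large constant $Q$ this separates the two cases of Theorem~\ref{thm:layers} in polynomial time.

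For $\rho<3$, use the system \eqref{eq:ex}. Only $m=\Gamma$ jobs then have a positive deviation, so $\cU$ is a box.
\end{proof}

\subsection{Layered graphs}\label{sec:layers}

It remains to prove Theorem~\ref{thm:layers}. A slightly weaker gap statement was proposed as a hypothesis by \citet{bazzi2015}, who identified the control of completeness errors across layers as the obstacle. Between two consecutive layers we use the test of \citet{bansal2009} with the reduction of \citet{rst2012}, a combination due to \citet{manurangsi2017}. To handle many layers, we sample only a bounded number of points in each test and choose its noise rate after the sample sizes of all later tests. The notation of this subsection is independent of the preceding ones.

For a function $f$ on a product space $\Omega^R$, let $f=\sum_{T\subseteq\{1,\dots,R\}}f^T$ be its orthogonal (Efron--Stein) decomposition. The influence of coordinate $i$ is $\sum_{T\ni i}\|f^T\|^2$, and $\Inf^d_i(f)$ is the same sum restricted to $|T|\le d$. The latter is convex in $f$, and $\sum_i\Inf^d_i(f)\le d$ if $0\le f\le1$. We need a form of the ``It Ain't Over Till It's Over'' theorem of \citet{moo2010}.

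\begin{lemma}\label{lem:over}
Fix a finite probability space $\Omega$ and $\varepsilon,\zeta\in(0,1)$. Obtain $y$ from a random $x\in\Omega^R$ by replacing each coordinate independently by $\star$ with probability $\varepsilon$. There are $\gamma,\vartheta\in(0,1)$ and $d\ge1$, independent of $R$, such that every $f:\Omega^R\to[0,1]$ with $\E f\ge\zeta$ and $\max_i\Inf^d_i(f)\le\vartheta$ satisfies $\Pr(\E[f\mid y]<\gamma)\le\zeta$.
\end{lemma}

\begin{proof}
The functions $\E[f^T\mid y]$ are orthogonal and have norms $(1-\varepsilon)^{|T|/2}\|f^T\|$. In particular, $x_i$ and $y_i$ have maximal correlation below 1. By \citet[Theorem~1.14 and Proposition~1.15]{mossel2010}, there are then $\gamma,\vartheta>0$, independent of $R$, with the following property. If $f'$ and $g$ are $[0,1]$-valued with means at least $\zeta$, and all influences of $f'$ are at most $2\vartheta$, then $\E[f'(x)g(y)]\ge2\gamma$.

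Choose $\xi\in(0,1)$ with $(1-\varepsilon)^{l/2}(1-(1-\xi)^l)\le\gamma$ for all $l$, and $d$ with $(1-\xi)^{2d}\le\vartheta$. The function $f'=\sum_T(1-\xi)^{|T|}f^T$ is obtained by applying the noise operator to $f$. It is $[0,1]$-valued, has mean $\E f$ and has influences at most $2\vartheta$. Let $g$ be the indicator of $\E[f\mid y]<\gamma$. If $\E g\ge\zeta$, then $\gamma>\E[fg]\ge\E[f'g]-\gamma\ge\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layers}]
We first build layers that carry probability measures, and equalise their sizes at the end.

\emph{Constants.} Let $\zeta=\delta/(10Q)$ and $\pi=\zeta^3$, and choose an integer $\nu$ with $e^{-\pi\nu}\le\zeta$. Let $\Omega=\mathbb Z_Q\cup\{\bot\}$, where $\bot$ has probability $1-\pi$ and the other symbols are equally likely. For $\ell=H-1,\dots,1$, in this order, set
\[
\varepsilon_\ell=\frac{\zeta}{2\nu H\prod_{i=\ell+1}^{H-1}D_i},
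\]
take $\gamma_\ell,\vartheta_\ell,d_\ell$ from Lemma~\ref{lem:over} for $\varepsilon_\ell$ and $\zeta$, and choose an integer $D_\ell$ with $(1-\gamma_\ell)^{D_\ell}\le\zeta$. With $d=\max_\ell d_\ell$ and $\vartheta=\min_\ell\vartheta_\ell$, put
\[
\varepsilon_0=\frac{\zeta}{8\nu H\prod_{i=1}^{H-1}D_i},\qquad K=\Big\lceil\frac d{\varepsilon_0}\Big\rceil,\qquad\eta=\min\Big\{\varepsilon_0,\frac{\zeta\vartheta^2}{18\nu K^2}\Big\}.
\]
Let SSEH provide $\beta$ for this $\eta$, and put $R=\lceil\nu/\beta\rceil$, so that $\nu\le\beta R\le2\nu$. Let $G$ be an instance on $V$, where we may assume that $\beta|V|$ is an integer of size at least 2. We also write $G$ for the random walk operator.

\emph{Construction.} For $B\in V^R$ and $x\in\Omega^R$, the \emph{point} $z(B,x)$ is the multiset of pairs $(B_i,x_i)$ with $x_i\ne\bot$. Let $\mu$ be its distribution for uniform $B$ and an independent random $x$. A \emph{noisy step} from a vertex jumps to a uniform vertex with probability $\varepsilon_0$, and is a random walk step otherwise.

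\emph{Test $\ell$} draws a uniform $A\in V^R$ and, independently, a string $y$ as in Lemma~\ref{lem:over} with $\varepsilon=\varepsilon_\ell$. It then draws $D_\ell$ points $z(B,x)$ independently. For each of them, $B$ arises from $A$ by independent noisy steps in all coordinates, and $x$ arises from $y$ by filling the stars with independent samples from $\Omega$. Each of these points has distribution $\mu$.

Every vertex of our digraph has a point as its \emph{root}. Layer 1 consists of the points with measure $\mu$, each being its own root. A random vertex of layer $\ell+1$ is a tuple of $D_\ell$ vertices of layer $\ell$. To draw it, run test $\ell$, and for each resulting point independently draw a vertex of layer $\ell$ conditioned on having that root. The predecessors of the tuple are its entries, and its root is the root of its first entry.

By induction, roots have distribution $\mu$ in every layer, and each entry of a random tuple has the distribution of layer $\ell$. All parameters are constants, so the layers and their measures can be computed in polynomial time.

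\emph{Yes case.} Let $|S|=\beta|V|$ and $\Phi(S)\le\eta$. Give the point $z(B,x)$ the colour $\sum x_i\in\mathbb Z_Q$, where the sum is over all $i$ with $B_i\in S$ and $x_i\ne\bot$. The sum is empty with probability $(1-\beta\pi)^R\le\zeta$, and is uniform otherwise. A tuple receives a colour if all its entries have this colour. Thus a coloured vertex has the colour of its root.

The points of test $\ell$ all have the same colour unless a starred coordinate has $A_i\in S$, or some noisy step enters or leaves $S$. This has probability at most
\[
R\beta\varepsilon_\ell+2D_\ell R\beta(\eta+\varepsilon_0)\le2\nu\varepsilon_\ell+8\nu D_\ell\varepsilon_0.
\]
The measure $\omega_\ell$ of the uncoloured vertices in layer $\ell$ therefore satisfies $\omega_1=0$ and $\omega_{\ell+1}\le D_\ell\omega_\ell+2\nu\varepsilon_\ell+8\nu D_\ell\varepsilon_0$. For every $\ell$ this gives
\[
\omega_\ell\le\sum_{l=1}^{H-1}(2\nu\varepsilon_l+8\nu D_l\varepsilon_0)\prod_{i=l+1}^{H-1}D_i\le2\zeta.
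\]
Hence each colour has measure at least $1/Q-3\zeta\ge(1-\delta/2)/Q$ in each layer.

\emph{No case.} Let $X$ have measure at least $\delta/2$ in layer $\ell<H$. Let $f_B(x)$ be the probability that a vertex of this layer lies in $X$, given that its root is $z(B,x)$. Put $\bar f_A=\E[f_B\mid A]$, with $B$ obtained from $A$ by noisy steps. A random vertex of layer $\ell+1$ has no predecessor in $X$ with probability
\begin{equation}
\E_{A,y}\big(1-\E[\bar f_A\mid y]\big)^{D_\ell}.\label{eq:miss}
\end{equation}
We show that Lemma~\ref{lem:over} applies to $\bar f_A$ for most $A$.

First consider the mean $F(A)=\E_x\bar f_A(x)$. Conditioning on $I=\{i:x_i\ne\bot\}$ gives $F=\E_IF_I$, where $F_I$ is $[0,1]$-valued and depends only on the coordinates of $A$ in $I$. Since $F_I^T=0$ unless $T\subseteq I$, the Cauchy--Schwarz inequality gives $\|F^T\|^2\le\pi^{|T|}\E_I\|F_I^T\|^2$. Summing over $T\ne\emptyset$ shows that $F$ has variance at most $\pi$. As $\E F\ge\delta/2\ge2\zeta$, we obtain $\Pr(F(A)<\zeta)\le\pi/\zeta^2=\zeta$.

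Next consider the influences. Fix $A_2,\dots,A_R$, and for $u\in V$ let $g(u)=\E\,\Inf^d_1(f_{(u,B_2,\dots,B_R)})\in[0,1]$. By convexity,
\[
\Inf^d_1(\bar f_A)\le(1-\varepsilon_0)(Gg)(A_1)+\varepsilon_0\E g,
\]
and the right-hand side has second moment at most $\|Gg\|^2$ over $A_1$.

To bound $\E g$, take $B_1$ uniform, and let $J$ consist of coordinate 1 and the coordinates $i\ge2$ in which the noisy step jumps. Given $J$ and the entries of $B$ outside $J$, the entries in $J$ are independent and uniform. Permuting the entries of $B$ permutes the influences of $f_B$. So all coordinates in $J$ have the same conditional expectation of $\Inf_i^d(f_B)$, which is at most $d/|J|$. As $|J|-1$ is binomial with parameters $R-1$ and $\varepsilon_0$, we get $\E g\le d/(\varepsilon_0R)\le K\beta$.

Both $g$ and $Gg$ are $[0,1]$-valued with mean at most $K\beta$. Over pairs of such functions, the bilinear form $\langle g_1,Gg_2\rangle$ is maximised by indicators of sets of size at most $K\beta|V|$. Split each of these sets into at most $3K$ parts of size at most $\beta|V|/2$. Any two parts lie in a common set $U$ of size $\beta|V|$, and $\langle1_U,G1_U\rangle=\beta(1-\Phi(U))\le\eta\beta$. Thus $\|Gg\|^2=\langle Gg,Gg\rangle\le9K^2\eta\beta$. By symmetry, Markov's inequality and a union bound,
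\[
\Pr\Big(\max_i\Inf^d_i(\bar f_A)>\vartheta\Big)\le\frac{9RK^2\eta\beta}{\vartheta^2}\le\zeta.
\]
Lemma~\ref{lem:over} now bounds \eqref{eq:miss} by $3\zeta+(1-\gamma_\ell)^{D_\ell}\le4\zeta<\delta/2$. So every set of measure at least $\delta/2$ in layer $\ell+1$ receives an arc from $X$.

\emph{Equal layer sizes.} Choose a polynomially bounded $m$ that is at least $2Q/\delta$ times the size of each layer, with $\delta m$ integral. Replace a vertex of measure $t$ by $\lfloor tm\rfloor$ or $\lceil tm\rceil$ copies, so that every layer has $m$ vertices. Copies inherit arcs and colours. The measure of any set of vertices differs from its share of the copies by at most $\delta/(2Q)$. The two cases above therefore give the two cases of the theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}

Assuming SSEH and $\mathrm P\ne\mathrm{NP}$, the best approximation ratio for the recoverable version of $1|prec|\sum w_jC_j$ is 3 under interval uncertainty, and $\kappa$ under continuous budgeted or polyhedral uncertainty. For the maximum weighted tardiness with precedence constraints and interval uncertainty it is 2, assuming only $\mathrm P\ne\mathrm{NP}$. In each case an algorithm that never changes its schedule has the optimal worst-case guarantee, and multiplying the recovery budget by a constant does not help.

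Several questions remain. We have located $\kappa$ between $3.414$ and $3.465$, but have no closed form for it. SSEH is used only in Theorem~\ref{thm:layers}, so an NP-hardness proof for that problem would remove it from all our results. A recent preprint \citep{moldable2027} obtains tight NP-hardness for precedence-constrained makespan problems and may be a starting point. Finally, our reductions use many jobs of weight zero and general partial orders. They do not determine the best ratio for unit weights or for restricted classes such as series-parallel orders.

\end{document}
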